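# Termination of Definite Logic Programs Is Captured Exactly by Infinitary Constructor Rewriting, With and Without Occur Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider-Kamp, Giesl, Serebrenik, and Thiemann transform every definite logic program into a term rewrite system (TRS). They prove that termination of the TRS under infinitary constructor rewriting implies termination of the program, for the left-to-right selection rule and classes of queries given by argument filters. They leave the converse open. We prove the converse for logic programming without occur check.

With occur check the converse is false. For this semantics we give a clause-by-clause pre-processing of linear size after which the transformation is sound and complete. For a fixed program and a linear query, it increases the maximal derivation length from $h$ to $O(h\log\log h)$. A doubly logarithmic overhead is unavoidable for success-preserving simulations of the occur check that use a fixed auxiliary program and commute with the identification of variables. Finally, for both semantics we obtain a dependency pair criterion that is necessary and sufficient for termination.

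**Keywords:** logic programming, termination analysis, term rewriting, occur check, dependency pairs

## 1. Introduction

One way to analyze the termination of a logic program is to translate it into a TRS. Such a transformation is *sound* if termination of the TRS implies termination of the program, and *complete* if the converse holds. With an incomplete transformation, some terminating programs are out of reach for every rewriting technique, and an infinite reduction of the TRS need not indicate a fault in the program. We study completeness for universal termination of definite programs under the left-to-right selection rule.

Section 1.1 reviews what is known about completeness, and Section 1.2 explains the difficulty caused by the occur check. Section 1.3 states our results.

### 1.1 Existing Transformations

Complete transformations are known for restricted classes of programs. These include input-driven programs [Aguzzi and Modigliani 1993], simply and flatly well-moded programs [Marchiori 1994], and well-moded programs that are simply moded [Ohlebusch 2001].

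The transformation of Schneider-Kamp, Giesl, Serebrenik, and Thiemann, cited below as [SGST 2009], applies to all definite programs. It simulates unification by allowing the variables of rewrite rules to stand for infinite constructor terms. Its soundness is their Theorem 3.7. In their Section 7.2, they pose its completeness as an open problem. They also show that their dependency pair criterion for the resulting TRSs is incomplete.

Later transformations based on symbolic evaluation [Giesl et al. 2012] handle more of Prolog, but they over-approximate the derivations of the program. Exact characterizations of termination that stay within logic programming include acceptability [Apt and Pedreschi 1993], binary unfoldings [Codish and Taboch 1999], and dependency triples [Schneider-Kamp et al. 2010]. To our knowledge, the completeness question of [SGST 2009] has not been answered.

### 1.2 The Occur Check

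The question above concerns unification without occur check. For the standard semantics, which uses the occur check, the transformation is incomplete. This cannot be repaired by admitting fewer infinite terms.

**Example 1.1.** The following two programs are taken from [SGST 2009], up to the names of symbols.

$$
\begin{array}{ll}
\mathcal P_1: & \mathsf p(X) \;\text{:–}\; \mathsf{eq}(X,\mathsf f(X)),\ \mathsf p(X). \qquad \mathsf{eq}(X,X).\\
\mathcal P_2: & \mathsf p(\mathsf f(X)) \;\text{:–}\; \mathsf p(X).
\end{array}
$$

With occur check, the query $\mathsf p(X)$ terminates for $\mathcal P_1$ but not for $\mathcal P_2$. In both resulting TRSs, a start term $\mathsf p_{in}(t)$ is non-terminating exactly if $t=\mathsf f(\mathsf f(\ldots))$. If this term is admitted, the transformation is incomplete for $\mathcal P_1$. If it is excluded, the transformation is unsound for $\mathcal P_2$.

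Earlier work gives conditions under which the occur check may be omitted, or inserts calls to a built-in unification with occur check [Apt and Pellegrini 1994; Drabent 2021]. One could also encode the program as data and run it on an interpreter that implements unification. We want to keep the clauses and variables of the program, use no built-ins, and nearly preserve derivation lengths.

Our goals are therefore

- (A) to settle the completeness of the transformation without occur check,
- (B) to obtain a sound and complete transformation with occur check, at a small cost in derivation length, and
- (C) to retain completeness in the step from the TRS to dependency pairs.

### 1.3 Results and Structure of the Paper

Section 2 contains the preliminaries. In Section 3 we achieve (A): the transformation is complete, and it preserves maximal derivation lengths up to a factor of 2. This proof is short and uses standard tools.

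Most of the work concerns (B). In Section 4 we transform a program $\mathcal P$ into a definite program $\widehat{\mathcal P}$ of linear size. The program $\mathcal P$ terminates with occur check iff the TRS of $\widehat{\mathcal P}$ terminates on its start terms. For linear queries, derivation lengths grow by a doubly logarithmic factor. Section 5 proves a matching lower bound for success-preserving simulations that use a fixed auxiliary program and commute with the identification of variables.

Section 6 achieves (C) for both semantics. We discuss limitations in Section 7 and conclude in Section 8.

## 2. Preliminaries on Logic Programming and Rewriting

A signature $(\Sigma,\Delta)$ consists of finite sets of function and predicate symbols. As in [SGST 2009], $\Sigma$ contains a constant. We fix one and call it $\bot$. The set of finite and infinite terms is $\mathcal T^\infty(\Sigma,\mathcal V)$, and substitutions may use all these terms. A term is *rational* if it has finitely many different subterms. It is *linear* if no variable occurs twice in it. We write $\mathcal V(t)$ for the set of variables of $t$. Logarithms have base 2.

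An *argument filter* $\pi$ assigns to each symbol of arity $n$ a subset of $\{1,\ldots,n\}$. The term or atom $\pi(t)$ results from $t$ by deleting all other arguments, at every depth. We call $t$ *$\pi$-ground* if $\pi(t)$ is finite and ground. In this case $\pi(t\sigma)=\pi(t)$ for all $\sigma$.

The *skeleton* of a $\pi$-ground atom $A$ results from replacing the maximal deleted subterms by distinct variables. It is finite, linear, and $\pi$-ground, and $A$ is an instance of it. Up to renaming, it depends only on $\pi(A)$.

### 2.1 Logic Programming

A program $\mathcal P$ is a finite set of definite clauses built from finite atoms. Derivations always select the leftmost atom. A *refutation* is a derivation that ends in the empty query $\Box$.

With occur check, queries and unifiers are finite. Without occur check, queries are rational and unification is over $\mathcal T^\infty(\Sigma,\mathcal V)$. Here, every solvable finite set of equations between rational terms has a rational most general unifier (mgu), and all solutions are instances of it [Huet 1976]. Derivations are without occur check unless stated otherwise.

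Let $h_{\mathcal P}(Q)$ and $h^{oc}_{\mathcal P}(Q)$ be the suprema of the lengths of the derivations of $Q$ without and with occur check. By König's lemma, $Q$ terminates iff the respective supremum is finite.

**Definition 2.1 (Termination for a Filter).** $\mathcal P$ *terminates for $\pi$* if all $\pi$-ground rational atoms terminate without occur check. It *terminates for $\pi$ with occur check* if all $\pi$-ground finite atoms terminate with occur check.

We will mostly work with instances of clauses instead of unifiers. A *run* is a finite sequence of steps of the form

$$H\sigma,\,G\;\Rightarrow\;B_1\sigma,\ldots,B_k\sigma,\,G,$$

where $H\;\text{:–}\;B_1,\ldots,B_k$ is a clause, $\sigma$ is a substitution, and $G$ is a sequence of possibly infinite atoms. A run is *successful* if it ends in $\Box$, and *finitary* if all its atoms are finite. The following is a form of the usual lifting lemma, cf. [Apt 1997].

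**Lemma 2.2 (Lifting).** *A query $Q$ has a derivation (refutation) with the clauses $c_1,\ldots,c_n$ iff some instance of $Q$ has a run (successful run) with these clauses. For finite $Q$, the same holds for derivations with occur check and finitary runs.*

*Proof.* Rename the clauses apart from each other and from $Q$, and let $G_0=Q$. If $G_{i-1}$ is "$A_i,G$" and $c_i$ is $H_i\;\text{:–}\;\vec B_i$, let $G_i$ be "$\vec B_i,G$". If some $G_{i-1}$ is empty, there is neither a derivation nor a run. Otherwise, let

$$E(Q;c_1,\ldots,c_n)=\{A_1=H_1,\ \ldots,\ A_n=H_n\}.$$

The runs in question are exactly the sequences $G_0\sigma,\ldots,G_n\sigma$ where $\sigma$ solves these equations. By induction on $n$, the derivation exists iff the equations are solvable, and then the composition $\theta$ of its mgu's is an mgu of the equations and its last query is $G_n\theta$. The argument is the same over finite and over infinite terms. ∎

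Runs of $\mathcal P$ also make sense over a larger signature. Let $\delta(t)$ result from $t$ by replacing each maximal subterm whose root is a function symbol outside $\Sigma$ by $\bot$. For $t$ over $\Sigma$ we have $\delta(t\sigma)=t\sigma'$, where $X\sigma'=\delta(X\sigma)$. So applying $\delta$ to the arguments of all atoms turns a run over the larger signature into a run over $\Sigma$. If $\pi$ is extended to the larger signature and $t$ is $\pi$-ground, then $\delta(t)$ is $\pi$-ground and $\pi(\delta(t))$ depends only on $\pi(t)$.

### 2.2 Term Rewriting

The roots of the left-hand sides of a TRS $\mathcal R$ are its *defined symbols*. All other function symbols are *constructors*. Right-hand sides may contain extra variables. In *infinitary constructor rewriting* $\to_{\mathcal R}$, a rule may be applied at any position, but its variables may only be instantiated by finite or infinite terms without defined symbols. Such terms are called *constructor terms*, and they are irreducible.

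**Definition 2.3 (Transformation [SGST 2009]).** For each fact $p(\vec s_0)$ of $\mathcal P$, the TRS $\mathcal R_{\mathcal P}$ has the rule $p_{in}(\vec s_0)\to p_{out}(\vec s_0)$. For each clause $c=p(\vec s_0)\;\text{:–}\;p_1(\vec s_1),\ldots,p_k(\vec s_k)$ with $k\ge1$, it has the rules

$$
\begin{aligned}
p_{in}(\vec s_0)&\to u_{c,1}(p_{1,in}(\vec s_1),V_0),\\
u_{c,j}(p_{j,out}(\vec s_j),V_{j-1})&\to u_{c,j+1}(p_{j+1,in}(\vec s_{j+1}),V_j)\qquad(1\le j<k),\\
u_{c,k}(p_{k,out}(\vec s_k),V_{k-1})&\to p_{out}(\vec s_0),
\end{aligned}
$$

where $V_j$ lists the variables of $\vec s_0,\ldots,\vec s_j$. The set $S(\mathcal P,\pi)$ of *start terms* consists of all $p_{in}(\vec t)$ such that the terms $\vec t$ are from $\mathcal T^\infty(\Sigma,\mathcal V)$ and $p(\vec t)$ is $\pi$-ground.

**Theorem 2.4 (Soundness [SGST 2009, Lemma 3.4 and Theorem 3.7]).**

*(a) If a rational atom $p(\vec t)$ has a derivation of length $n$ and $\sigma$ is the composition of its mgu's, then $p_{in}(\vec t)\sigma$ starts an $\mathcal R_{\mathcal P}$-reduction of length at least $n$.*

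*(b) If all terms of $S(\mathcal P,\pi)$ terminate for $\mathcal R_{\mathcal P}$, then $\mathcal P$ terminates for $\pi$.*

## 3. Completeness without Occur Check

We first read a run of the program off each reduction. The rules of one clause are applied with separate substitutions, so we have to show that these substitutions fit together.

**Lemma 3.1 (From Reductions to Runs).** *Let $\vec t$ be constructor terms, possibly with constructors outside $\Sigma$, and let $p_{in}(\vec t)\to^m_{\mathcal R_{\mathcal P}}r$ with $m\ge1$. Then $p(\vec t)$ has a run of length $n$ over the enlarged signature with $m\le 2n-1$. If the root of $r$ is an $out$-symbol, then $r=p_{out}(\vec t)$ and this run can be chosen successful.*

*Proof.* We use induction on $m$. The first step is at the root. If its rule stems from a fact, then it yields the normal form $p_{out}(\vec t)$, and we have $m=n=1$.

Otherwise, it stems from a clause $c$ as in Definition 2.3. The root steps of the reduction apply the first $i+1$ rules of $c$ in order, for some $0\le i\le k$. Let $\sigma_0,\ldots,\sigma_i$ be their substitutions. All other steps take place in the first argument of the current root symbol $u_{c,j}$. So for $1\le j\le i$ we have

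$$p_{j,in}(\vec s_j)\sigma_{j-1}\to^{m_j}_{\mathcal R_{\mathcal P}}p_{j,out}(\vec s_j)\sigma_j\qquad\text{with }1\le m_j<m.$$

By the induction hypothesis, $\vec s_j\sigma_{j-1}=\vec s_j\sigma_j$, and $p_j(\vec s_j)\sigma_j$ has a successful run of length $n_j$ with $m_j\le2n_j-1$. Moreover, $\sigma_{j-1}$ and $\sigma_j$ agree on the stored variables $V_{j-1}$. Hence they agree on $V_j$. For $\sigma=\sigma_i$ it follows that $\vec s_0\sigma=\vec t$ and $\vec s_j\sigma=\vec s_j\sigma_j$ for $1\le j\le i$.

We start the run of $p(\vec t)$ with the instance $c\sigma$ and append the $i$ successful runs. If $i=k$, the resulting run is successful and $r=p_{out}(\vec t)$. In this case let $m'=n'=0$. If $i<k$, then $r$ has the root $u_{c,i+1}$, and the reduction ends with $m'\ge0$ steps that start from $p_{i+1,in}(\vec s_{i+1})\sigma$. The induction hypothesis, or the empty run if $m'=0$, lets us append $n'$ further steps with $m'\le2n'$. In both cases $n=1+\sum_j n_j+n'$, and

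$$m=1+\sum_j(m_j+1)+m'\le 2n-1.\qquad∎$$

For an atom $Q=p(\vec t)$, let $h_{\mathcal R_{\mathcal P}}(Q)$ be the supremum of the lengths of all reductions of terms $p_{in}(\vec t)\sigma$ with $\sigma:\mathcal V\to\mathcal T^\infty(\Sigma,\mathcal V)$. Part (b) of the next theorem answers the question of [SGST 2009].

**Theorem 3.2 (Soundness and Completeness without Occur Check).** *Let $\mathcal P$ be a definite program and $\pi$ an argument filter.*

*(a) For every rational atom $Q$ we have $h_{\mathcal P}(Q)\le h_{\mathcal R_{\mathcal P}}(Q)\le2\,h_{\mathcal P}(Q)$.*

*(b) $\mathcal P$ terminates for $\pi$ iff all terms of $S(\mathcal P,\pi)$ terminate for $\mathcal R_{\mathcal P}$.*

*Proof.* (a) The first inequality is Theorem 2.4(a). For the second, Lemma 3.1 turns a reduction of length $m$ into a run of an instance of $Q$ whose length is at least $m/2$. We apply $\delta$ to this run and use Lemma 2.2.

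(b) The "if" direction is Theorem 2.4(b). Now let $\mathcal P$ terminate for $\pi$ and let $p_{in}(\vec t)\in S(\mathcal P,\pi)$. The atom $p(\vec t)$ need not be rational, but its skeleton $Q$ is finite and $\pi$-ground. So $h_{\mathcal P}(Q)$ is finite. As $p(\vec t)$ is an instance of $Q$, part (a) bounds the lengths of all reductions of $p_{in}(\vec t)$. ∎

## 4. Transforming Logic Programs with Occur Check

By Theorem 3.2, it suffices for Goal (B) to simulate the occur check by a definite program that runs without it. We define this program in Section 4.1, analyze its auxiliary predicates in Section 4.2, and prove soundness and completeness in Section 4.3.

### 4.1 The Pre-Processing

We attach a *rank* to each occurrence of a function symbol and require it to exceed the ranks of its arguments. This excludes cyclic terms. Natural numbers are unsuitable as ranks, since $\mathcal P_2$ in Example 1.1 needs arbitrarily long descending sequences below the rank of its query. We use binary expansions of numbers from $[0,1)$ instead.

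An unrestricted comparison of two unknown expansions would not terminate. So each comparison has a finite precision, which is taken from a *clock* and grows during the derivation. The digits are stored in a tree, and the first difference is located by descending this tree and unifying the parts to its left. This is the familiar way to compare numbers by binary search with equality tests, cf. [Nisan 1993].

Let $\mathsf n/2,\mathsf t/2,\mathsf k/2,\mathsf a/1,\mathsf b/1,\mathsf s/1$ and the constants $\mathsf e,\mathsf 0,\mathsf 1$ be fresh. The *library* $\mathcal L$ consists of eight clauses with fresh predicates:

$$
\begin{array}{ll}
\mathsf{gt}(F,\mathsf 1,\mathsf 0). & (1)\\
\mathsf{gt}(\mathsf s(F),\mathsf t(X,U),\mathsf t(Y,V))\;\text{:–}\;\mathsf{gt}(F,X,Y). & (2)\\
\mathsf{gt}(\mathsf s(F),\mathsf t(Z,X),\mathsf t(Z,Y))\;\text{:–}\;\mathsf{gt}(F,X,Y). & (3)\\
\mathsf{inc}(\mathsf k(\mathsf a(A),Z),\mathsf k(\mathsf b(A),Z)). & (4)\\
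\mathsf{inc}(\mathsf k(\mathsf b(A),Z),\mathsf k(\mathsf a(A'),Z'))\;\text{:–}\;\mathsf{inc}(\mathsf k(A,Z),\mathsf k(A',Z')). & (5)\\
\mathsf{inc}(\mathsf k(\mathsf e,Z),\mathsf k(\mathsf a(\mathsf e),Z'))\;\text{:–}\;\mathsf{inc}(Z,Z'). & (6)\\
\mathsf{inc}(\mathsf s(F),\mathsf s(\mathsf s(\mathsf s(F)))). & (7)\\
\mathsf{edge}(C,\mathsf k(A,\mathsf k(B,F)),X,\mathsf n(Y,U))\;\text{:–}\;\mathsf{inc}(C,\mathsf k(A,\mathsf k(B,F))),\ \mathsf{gt}(F,X,Y). & (8)
\end{array}
$$

The initial clock is $\kappa_0=\mathsf k(\mathsf e,\mathsf k(\mathsf e,\mathsf s^5(\mathsf e)))$.

**Definition 4.1 (Pre-Processing).** Let $c=p(\vec s_0)\;\text{:–}\;p_1(\vec s_1),\ldots,p_k(\vec s_k)$ with $k\ge0$. Each occurrence $o$ of a function symbol in $c$ gets a fresh variable $R_o$. For a variable $X$, let $\hat X=X$. For a term $t=f(t_1,\ldots,t_n)$ in $c$ with root occurrence $o$, let

$$\hat t=\mathsf n(R_o,f(\hat t_1,\ldots,\hat t_n)).$$

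An *edge* of $c$ consists of an occurrence $o$ of a function symbol and one of its argument positions. Number the edges $1,\ldots,e$. If the $i$-th edge leads from $o$ to the argument $t$, let $D_i=\mathsf{edge}(C_{i-1},C_i,R_o,w)$. Here $w=t$ if $t$ is a variable, and $w=\mathsf n(R_{o'},\mathsf e)$ if $t$ has the root occurrence $o'$. The variables $C_0,\ldots,C_{e+k}$ are fresh. The *main clause* $\hat c$ is

$$\hat p(C_0,C_{e+k},\hat{\vec s}_0)\;\text{:–}\;D_1,\ldots,D_e,\ \hat p_1(C_e,C_{e+1},\hat{\vec s}_1),\ldots,\hat p_k(C_{e+k-1},C_{e+k},\hat{\vec s}_k).$$

We define $\widehat{\mathcal P}=\mathcal L\cup\{\hat c\mid c\in\mathcal P\}$. For a finite atom $Q=p(\vec t)$, let $\hat Q=\hat p(\kappa_0,C,\hat{\vec t}\,)$, where $C$ and the rank variables are fresh.

The filter $\hat\pi$ agrees with $\pi$ on $\Sigma$. Moreover,

$$\hat\pi(\mathsf n)=\{2\},\qquad \hat\pi(\hat p)=\{1\}\cup\{i+2\mid i\in\pi(p)\},\qquad \hat\pi(\mathsf{gt})=\hat\pi(\mathsf{inc})=\hat\pi(\mathsf{edge})=\{1\}.$$

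The remaining new function symbols keep all their arguments.

The size of $\widehat{\mathcal P}$ is linear in the size of $\mathcal P$. If $Q$ is $\pi$-ground, then $\hat Q$ is $\hat\pi$-ground.

**Example 4.2.** The main clauses for $\mathcal P_1$ are $\widehat{\mathsf{eq}}(C_0,C_0,X,X)$ and

$$\hat{\mathsf p}(C_0,C_3,X)\;\text{:–}\;\mathsf{edge}(C_0,C_1,R,X),\ \widehat{\mathsf{eq}}(C_1,C_2,X,\mathsf n(R,\mathsf f(X))),\ \hat{\mathsf p}(C_2,C_3,X).$$

The first body atom forces the rank of $X$ to be smaller than $R$. So the second one fails, as it would with occur check. For $\mathcal P_2$ we obtain

$$\hat{\mathsf p}(C_0,C_2,\mathsf n(R,\mathsf f(X)))\;\text{:–}\;\mathsf{edge}(C_0,C_1,R,X),\ \hat{\mathsf p}(C_1,C_2,X).$$

Here the ranks only have to decrease, and the growing precision lets them decrease forever.

### 4.2 Ranks and Clocks

Let $\succ$ be the least relation on terms such that $\mathsf 1\succ\mathsf 0$, and such that $x\succ y$ implies both $\mathsf t(x,u)\succ\mathsf t(y,v)$ and $\mathsf t(z,x)\succ\mathsf t(z,y)$. The first lemma holds for arbitrary terms. This is needed because $\hat\pi$ also admits queries that do not have the form $\hat Q$.

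**Lemma 4.3 (Arbitrary Ranks and Clocks).**

*(a) The relation $\succ$ is irreflexive and transitive. If $\mathsf{edge}(\kappa,\kappa',x,w)$ has a successful run, then $w$ has the form $\mathsf n(y,u)$ with $x\succ y$.*

*(b) Every infinite derivation of $\widehat{\mathcal P}$ from a $\hat\pi$-ground atom uses main clauses infinitely often.*

*Proof.* (a) Irreflexivity follows by induction on the definition of $\succ$. For transitivity, let $x\succ y\succ z$, and use induction on the derivation of $x\succ y$. All three terms have the root $\mathsf t$. If both comparisons are decided in the same argument, we apply the induction hypothesis to this argument. Otherwise, one comparison is decided in the first argument and the other has equal first arguments. Then the first argument of $x$ is greater than that of $z$. The claim on $\mathsf{edge}$ follows from Clauses (1)–(3) and (8).

(b) Regard the first argument of every predicate as its input, and the second argument of every predicate except $\mathsf{gt}$ as its output. In the clauses, these arguments consist of variables and unfiltered symbols. Each variable in the input of a body atom occurs in the input of the head or in the output of an earlier body atom. Each variable in the output of the head occurs in its input or in the output of a body atom.

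So, as for well-moded programs, induction on the length of derivations shows that every selected atom has a $\hat\pi$-ground input, and that its output is $\hat\pi$-ground once the atom is solved. In each recursive call of $\mathsf{gt}$ or $\mathsf{inc}$, the filtered input becomes smaller. Hence all selected library atoms terminate, and a derivation cannot continue forever with library clauses alone. ∎

Next we describe the intended ranks. For $x\in[0,1)$, let

$$\mathit{rk}(x)=\mathsf t(T_0,\mathsf t(T_1,\mathsf t(T_2,\ldots))).$$

Here $T_d$ is a complete binary $\mathsf t$-tree with $2^d$ leaves, and the leaves of $T_0,T_1,\ldots$ carry, from left to right, the digits $\lfloor2^ix\rfloor\bmod2$ for $i=1,2,\ldots$ We also define

$$\alpha_j=\lfloor\log(j+1)\rfloor,\qquad\beta_j=\lfloor\log(\alpha_j+1)\rfloor,\qquad\varepsilon_j=(j+2)^{-2}.$$

**Lemma 4.4 (Intended Ranks and Clocks).**

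*(a) For $j\ge1$, the query $\mathsf{inc}(\kappa_{j-1},X)$ has a unique answer $\kappa_j$. It has the form $\mathsf k(A_j,\mathsf k(B_j,\mathsf s^{2\beta_j+5}(\mathsf e)))$.*

*(b) In any derivation, $J$ calls of $\mathsf{edge}$ with the first arguments $\kappa_0,\ldots,\kappa_{J-1}$ take at most $J(2\beta_J+11)$ steps in total.*

*(c) If $x,y\in[0,1)$ and $x-y\ge\varepsilon_j$, then $\mathsf{edge}(\kappa_{j-1},\kappa_j,\mathit{rk}(x),\mathsf n(\mathit{rk}(y),u))$ has a successful run for every term $u$.*

*Proof.* (a) Clauses (4)–(7) exclude each other on ground inputs. Clauses (4)–(6) implement a binary counter that enumerates all words over $\{\mathsf a,\mathsf b\}$ in order of length. Whenever the length grows, the second argument of $\mathsf k$ is incremented. So $A_j$ has length $\alpha_j$. Thus the second counter has been incremented $\alpha_j$ times, $B_j$ has length $\beta_j$, and Clause (7) has been used $\beta_j$ times.

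(b) Each call of $\mathsf{edge}$ uses Clause (8) once, one of (4) and (7) at most once, and (6) at most twice. Clause (5) removes a symbol $\mathsf b$, and only (4) creates one. So (5) is used at most $J$ times in total. Each call of $\mathsf{gt}$ from (8) takes at most $2\beta_J+6$ steps.

(c) Let $d=\beta_j+2$. From $2^{\beta_j+1}\ge\alpha_j+2$ and $2^{\alpha_j+1}\ge j+2$ we get $2^{-2^d}\le\varepsilon_j$. So $x$ and $y$ differ within their first $2^d$ digits. At the first difference, $x$ has the digit 1 and $y$ has the digit 0. This digit lies in some $T_i$ with $i\le d$, at depth $2i+1\le2\beta_j+5$ in the rank. We follow the path to it, using (2) for left turns and (3) for right turns, and finish with (1). ∎

### 4.3 Soundness and Completeness of the Transformation

We now translate derivations in both directions. The first direction uses that the sum of all the required gaps $\varepsilon_j$ is smaller than 1.

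**Lemma 4.5 (From $\mathcal P$ to $\widehat{\mathcal P}$).** *Let the finite atom $Q$ have a derivation (refutation) with occur check that uses $c_1,\ldots,c_n$. Then $\hat Q$ has a derivation (refutation) whose main clauses are $\hat c_1,\ldots,\hat c_n$.*

*Proof.* By Lemma 2.2, an instance $Q\theta_0$ has a finitary run with clause instances $c_1\theta_1,\ldots,c_n\theta_n$. After replacing all variables by $\bot$, we may assume that this run is ground. List the edges of $c_1,\ldots,c_n$ in this order. Under the respective substitution, the $j$-th edge leads from a finite ground term $v_j$ to one of its arguments $w_j$. For every finite ground term $v$, let

$$\rho(v)=\sum_{j\,:\ v_j\text{ is a subterm of }v}\varepsilon_j.$$

Then $\rho(v)\in[0,1)$. Every subterm of $w_j$ is a subterm of $v_j$, and by finiteness $v_j$ is not a subterm of $w_j$. Hence $\rho(v_j)-\rho(w_j)\ge\varepsilon_j$.

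For $v=f(t_1,\ldots,t_m)$, define $v^\rho=\mathsf n(\mathit{rk}(\rho(v)),f(t_1^\rho,\ldots,t_m^\rho))$. Let $\sigma_i$ map each variable $X$ of $c_i$ to $(X\theta_i)^\rho$. Let it map $R_o$ to $\mathit{rk}(\rho(t\theta_i))$, where $t$ is the term with root occurrence $o$. Define $\sigma_0$ for $Q$ in the same way. Then $\hat t\sigma_i=(t\theta_i)^\rho$ for all terms $t$ in $c_i$ and, for $i=0$, in $Q$. So arguments that are equal in the given run remain equal.

The clock variables link the $\mathsf{edge}$-atoms in the order in which they are selected. We can therefore instantiate them so that the $j$-th of these atoms has the form

$$\mathsf{edge}(\kappa_{j-1},\kappa_j,\mathit{rk}(\rho(v_j)),\mathsf n(\mathit{rk}(\rho(w_j)),u)).$$

By Lemma 4.4(c), it has a successful run. Inserting these runs yields a run of an instance of $\hat Q$, which is successful if the given run is. Lemma 2.2 finishes the proof. ∎

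For the other direction, we decode arbitrary terms over the new signature. Let $\mathit{dec}(\mathsf n(x,f(w_1,\ldots,w_m)))=f(\mathit{dec}(w_1),\ldots,\mathit{dec}(w_m))$ for $f\in\Sigma$, and let $\mathit{dec}(w)=\bot$ for all other terms $w$. The result may be infinite.

The edges of the query are never checked. This is harmless for linear queries. The end of the next proof is a form of the known fact that no occur check is needed to unify two variable-disjoint atoms of which one is linear, cf. [Apt and Pellegrini 1994].

**Lemma 4.6 (From $\widehat{\mathcal P}$ to $\mathcal P$).** *Let $\hat p(\kappa,\kappa',\vec w)$ have a run with the main clauses $\hat c_1,\ldots,\hat c_n$, where $n\ge1$, in which all their $\mathsf{edge}$-atoms are solved completely. Let $p(\mathit{dec}(\vec w))$ be an instance of a finite linear atom $Q$. Then $Q$ has a derivation with occur check that uses $c_1,\ldots,c_n$. If the run is successful, this derivation is a refutation.*

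*Proof.* Let the run use the instances $\hat c_i\sigma_i$. Let $N$ be the finite set of all terms $\hat t\sigma_i$ where $t$ is an occurrence of a non-variable term in $c_i$. Each $w\in N$ has the form $\mathsf n(x,f(w_1,\ldots,w_m))$ with $f\in\Sigma$. By Lemma 4.3(a), each $w_l$ has the form $\mathsf n(y,u)$ with $x\succ y$. We define

$$
\mathit{cut}(w)=\begin{cases}f(\mathit{cut}(w_1),\ldots,\mathit{cut}(w_m))&\text{if }w=\mathsf n(x,f(w_1,\ldots,w_m))\in N,\\ Z_w&\text{if }w\notin N,\end{cases}
$$

with distinct variables $Z_w$ for the finitely many terms $w\notin N$ that arise. Ranks decrease along this recursion and $\succ$ is a strict order. So no branch of the recursion meets an element of $N$ twice, and $\mathit{cut}(w)$ is finite.

Let $X\theta_i=\mathit{cut}(X\sigma_i)$. By structural induction, $t\theta_i=\mathit{cut}(\hat t\sigma_i)$ for all terms $t$ in $c_i$. Now delete the library atoms, library steps, and clocks from the run, and apply $\mathit{cut}$ to the remaining arguments. This yields a finitary run of $\mathcal P$ from $A=p(\mathit{cut}(\vec w))$ with the instances $c_i\theta_i$. It is successful if the given run is.

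For $Z_w\tau=\mathit{dec}(w)$ we have $A\tau=p(\mathit{dec}(\vec w))$, which is an instance of $Q$. Let $d$ be the depth of $Q$, and let $Z_w\tau'$ result from $Z_w\tau$ by replacing all subterms at depth $d+1$ by $\bot$. Then $A\tau'$ is finite and has the same symbols as $A\tau$ at all positions of $Q$. As $Q$ is linear, $A\tau'$ is an instance of $Q$. Applying $\tau'$ to the run keeps it finitary, so Lemma 2.2 gives the claim. ∎

**Theorem 4.7 (Soundness and Completeness with Occur Check).** *Let $\mathcal P$ be a definite program and $\pi$ an argument filter.*

*(a) The following statements are equivalent:*

1. *$\mathcal P$ terminates for $\pi$ with occur check.*
2. *$\widehat{\mathcal P}$ terminates for $\hat\pi$ without occur check.*
3. *All terms of $S(\widehat{\mathcal P},\hat\pi)$ terminate for $\mathcal R_{\widehat{\mathcal P}}$.*

*(b) A finite linear atom $Q$ has a refutation with occur check in $\mathcal P$ iff $\hat Q$ has a refutation without occur check in $\widehat{\mathcal P}$.*

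*(c) Let $Q$ be a finite linear atom with $h=h^{oc}_{\mathcal P}(Q)<\infty$. Let every clause of $\mathcal P$ have at most $e$ edges, and let $J=e(h+1)$. Then*

$$h\;\le\;h_{\mathcal R_{\widehat{\mathcal P}}}(\hat Q)\;\le\;2(h+1)+2J(2\beta_J+11).$$

*For fixed $\mathcal P$, the upper bound is $O(h\log\log h)$.*

*Proof.* The $\mathsf{edge}$-atoms come first in each main clause. So when a run applies its $(n+1)$-th main clause, the $\mathsf{edge}$-atoms of the first $n$ main clauses have been solved.

(a) Statements 2 and 3 are equivalent by Theorem 3.2. If a finite $\pi$-ground atom $Q$ does not terminate with occur check, then the $\hat\pi$-ground atom $\hat Q$ has arbitrarily long derivations by Lemma 4.5. So 2 implies 1.

Conversely, let a $\hat\pi$-ground rational atom have an infinite derivation. By Lemma 4.3(b), this derivation uses infinitely many main clauses. In particular, the atom has the form $\hat p(\kappa,\kappa',\vec w)$. By Lemma 2.2, for each $n\ge1$ some instance $\hat p(\kappa,\kappa',\vec w)\mu_n$ has a run with $n$ main clauses as in Lemma 4.6.

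If a term $w$ is $\hat\pi$-ground, then $\mathit{dec}(w)$ is $\pi$-ground and $\pi(\mathit{dec}(w))$ is determined by $\hat\pi(w)$. This follows by induction on the finite term $\hat\pi(w)$. Hence all atoms $p(\mathit{dec}(\vec w\mu_n))$ are $\pi$-ground and have the same skeleton $Q$. Lemma 4.6 yields $h^{oc}_{\mathcal P}(Q)=\infty$. So 1 implies 2.

(b) Decoding the arguments of an instance of $\hat Q$, without its clocks, gives an instance of $Q$. So the claim follows from Lemmas 2.2, 4.5, and 4.6.

(c) Lemma 4.5 gives $h\le h_{\widehat{\mathcal P}}(\hat Q)$. By Lemmas 2.2 and 4.6, a derivation of $\hat Q$ uses at most $h+1$ main clauses. So it calls $\mathsf{edge}$ at most $J$ times, with the clocks $\kappa_0,\kappa_1,\ldots$ By Lemma 4.4(b), $h_{\widehat{\mathcal P}}(\hat Q)\le h+1+J(2\beta_J+11)$. Now apply Theorem 3.2(a). ∎

## 5. A Lower Bound on the Overhead

We now ask whether a better library could avoid the doubly logarithmic factor. Section 5.1 makes this question precise. Section 5.2 proves a lemma on term graphs, and Section 5.3 derives the lower bound.

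A $\Theta(\log\log n)$ bound is known for order comparisons on pointer machines [Ranjan et al. 2000]. It does not apply directly here, since derivations are nondeterministic and one step can unify arbitrarily large terms. Our weights $1/(u-v)$ are suggested by the use of the Hilbert matrix for the greater-than function [Srinivasan and Yehudayoff 2023]. The coloring in Lemma 5.4 is the technique of random separation [Cai et al. 2006].

### 5.1 Uniform Simulations

Consider the program with the single fact $\mathsf{eq}(X,X)$ and the query

$$W_n=\mathsf{eq}(X_1,\mathsf f(X_0,Y_1)),\ \ldots,\ \mathsf{eq}(X_{2n},\mathsf f(X_{2n-1},Y_{2n})).$$

A *wiring* is a partial map $g$ from $\{1,\ldots,2n\}$ to itself. Let $\gamma_g$ replace $Y_u$ by $X_{g(u)}$ whenever $g(u)$ is defined. We call $g$ *acyclic* if $g(u)<u$ on its whole domain. With occur check, $W_n\gamma_g$ has a refutation iff $g$ is acyclic, and this refutation has $2n$ steps.

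**Definition 5.1 (Uniform Simulation).** A *uniform simulation* consists of a definite program $\mathcal K$ and finite queries $Q_1,Q_2,\ldots$ over one finite signature, with the following property. For all $n$ and all wirings $g$, the query $Q_n\gamma_g$ has a refutation without occur check iff $g$ is acyclic. Its *cost* for $n$ is the size of $Q_n$ plus the maximum, over all acyclic $g$, of the length of a shortest refutation of $Q_n\gamma_g$.

Every translation of queries that preserves success and its absence, uses a fixed auxiliary program over a fixed signature, and commutes with the substitutions $\gamma_g$ gives a uniform simulation.

**Example 5.2.** Apply Definition 4.1 to the clause $\mathsf p\;\text{:–}\;W_n$. Let $Q_n$ be the body of the resulting main clause, with $\kappa_0$ for $C_0$. Let $\mathcal K$ consist of $\mathcal L$ and $\widehat{\mathsf{eq}}(C,C,X,X)$. The pre-processing commutes with $\gamma_g$, so this is a uniform simulation by Theorem 4.7(b). The query $Q_n$ has size $O(n)$ and contains $4n$ $\mathsf{edge}$-atoms. By Lemma 4.4(b), the cost is $O(n\log\log n)$.

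### 5.2 Cheap Unifications

A *term graph* is a finite set of nodes. Each node is either unlabelled, or labelled with a symbol of some arity $m$ and a list of $m$ successors. An equivalence on the nodes is *consistent* if any two equivalent labelled nodes have the same symbol and equivalent corresponding successors.

A set of pairs of nodes is *unifiable* if it is contained in a consistent equivalence. In this case there is a least such equivalence. The quotient by a consistent equivalence $\approx$ is again a term graph, and its consistent equivalences correspond to those of the original graph that contain $\approx$.

Equations between finite terms or atoms give a term graph with one node for each variable and one for each occurrence of a symbol. They are solvable over infinite terms iff the corresponding pairs are unifiable. Indeed, a solution gives the equivalence "has the same value", and unfolding the quotient by a consistent equivalence gives a solution.

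A pair of nodes is *$k$-cheap* if it is unifiable and the quotient by its least consistent equivalence has at most $k$ nodes fewer than the graph. For integers $u>v$, the *weight* of $(u,v)$ is $1/(u-v)$. We say that $(u,v)$ *crosses* $\tau$ if $v<\tau\le u$.

**Lemma 5.3 (Crossing Pairs).** *Let $U,V,T$ be finite sets of integers with $|T|<2^\ell$, where $\ell\in\mathbb N$. The pairs of $U\times V$ that cross some element of $T$ have total weight at most $\ell\,(|U|+|V|)$.*

*Proof.* First consider a single $\tau$. The $i$-th smallest $u\ge\tau$ of $U$ and the $j$-th largest $v<\tau$ of $V$ satisfy $u-v\ge\max(i,j)$. So the pairs with $j\le i$ contribute at most 1 for each $i$, and the others contribute at most 1 for each $j$. The total is at most $|U|+|V|$.

Now use induction on $\ell$. The case $T=\varnothing$ is trivial. Otherwise let $\tau$ be a median of $T$. The pairs that do not cross $\tau$ have both components below $\tau$ or both at least $\tau$. On each side, fewer than $2^{\ell-1}$ elements of $T$ can be crossed. By the induction hypothesis, the two sides together contribute at most $(\ell-1)(|U|+|V|)$. ∎

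All pairs $u>v$ from $\{1,\ldots,2n\}$ together have weight $\Theta(n\log n)$. The next lemma shows that cheap unifications can confirm "$u>v$" only for a small part of this weight.

**Lemma 5.4 (Cheap Pairs).** *For each finite signature there is a constant $K\ge2$ with the following property. Let $k\ge1$ and $U\subseteq\{1,\ldots,2n\}$. Let $y_u$ for $u\in U$ and $x_1,\ldots,x_{2n}$ be nodes of a term graph such that $(y_u,x_v)$ is unifiable only if $u>v$. Then the pairs $(u,v)$ for which $(y_u,x_v)$ is $k$-cheap have total weight at most $K^kn$.*

*Proof.* Call these pairs $(u,v)$ *cheap*. Let the signature have $b$ symbols, all of arity at most $a$, and let $r=2k(a+1)$.

A *region* of a node $z$ is a set $A$ of at most $2k$ nodes that contains $z$ and in which every node is reachable from $z$ by a path inside $A$. Let $A^+$ consist of $A$ and the successors of its nodes, so $|A^+|\le r$. A node has at most $2^r$ regions. The reason is that a breadth-first search reconstructs $A$ from at most $2ka$ bits, which state whether the inspected successors belong to $A$.

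*Step 1: Cheap unifications are local.* Let $(u,v)$ be cheap, and let $\approx$ be the least consistent equivalence containing $(y_u,x_v)$. Let $N$ consist of $y_u$, $x_v$, and the nodes in classes with more than one element. Then $|N|\le2k$. Let $A$ and $B$ be the sets of nodes reachable inside $N$ from $y_u$ and from $x_v$. These are regions.

Making all nodes outside $A\cup B$ singletons leaves $\approx$ consistent. Indeed, corresponding successors of equivalent nodes of $A\cup B$ are either equal or both in $N$, and in the latter case they lie in $A\cup B$. By minimality, $N=A\cup B$. We call $I=A^+\cap B^+$ the *interface* of $(u,v)$.

*Step 2: Separating the two sides.* Color the nodes red or blue, independently and uniformly. A cheap pair is *good* if $A^+\setminus I$ is red and $B^+\setminus I$ is blue. This has probability at least $2^{-2r}$. So we can fix a coloring in which the good pairs carry at least the fraction $2^{-2r}$ of the weight of the cheap pairs.

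Let $U_I$ and $V_I$ be the sets of first and second components of the good pairs with interface $I$. An interface is a subset of both $A^+$ and $B^+$. So each $u$ belongs to at most $2^{2r}$ sets $U_I$, and likewise for each $v$. Hence

$$\sum_I\bigl(|U_I|+|V_I|\bigr)\le2^{2r}\cdot4n.$$

*Step 3: Pairs with the same interface.* Fix $I$. For each good pair with this interface, number the nodes of $A^+$, starting with those of $I$ in a fixed order. The *type* of the pair records $|A^+|$, the number of $y_u$, and which nodes belong to $A$. For each node of $A$, it also records its symbol and the numbers of its successors, or that it is unlabelled. There are at most $r^2(2+br^a)^r$ types. This is less than $2^\ell$ for some $\ell=O(r^2)$.

For each type that occurs, choose a good pair $(\tau,v')$ of this type with minimal $\tau$, and let $A'$ be its region of $y_\tau$. Let $(u,v)$ be any good pair of the same type, with $A$, $B$, and $\approx$ as in Step 1. The numberings give a bijection $\varphi:A^+\to A'^+$ that fixes $I$ pointwise and maps $y_u$ to $y_\tau$. Extend $\varphi$ by the identity on $B^+$. The extension is injective, since $A'^+\setminus I$ is red and $B^+\setminus I$ is blue.

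On $A\cup B$, the map $\varphi$ preserves symbols, successors, and the absence of labels. Outside $A\cup B$, all classes of $\approx$ are singletons. So the image of $\approx$ under $\varphi$, completed by singleton classes, is a consistent equivalence that contains $(y_\tau,x_v)$. By assumption, $v<\tau$. By minimality, $\tau\le u$.

Thus every good pair with interface $I$ crosses one of fewer than $2^\ell$ integers. By Lemma 5.3, these pairs have weight at most $\ell(|U_I|+|V_I|)$. With Step 2, the cheap pairs have weight at most $2^{4r}\cdot\ell\cdot4n$. This is at most $K^kn$ for a constant $K$ that depends only on $a$ and $b$. ∎

### 5.3 Optimality among Uniform Simulations

**Theorem 5.5 (Optimality of the Overhead).** *Every uniform simulation has cost $\Omega(n\log\log n)$. So the simulation of Example 5.2 is optimal among uniform simulations, up to a constant factor.*

*Proof.* Let $s$ be the maximum of $n$ and the cost for $n$. Consider the sequences of at most $s$ clauses of $\mathcal K$ for which the construction in Lemma 2.2 leads from $Q_n$ to the empty query. Each of them has a system $E$ of equations. There is a constant $c\ge2$, independent of $n$, such that there are at most $c^s$ such sequences and the term graph of each $E$ has at most $cs$ nodes. Here we include nodes for all $X_v$ and $Y_u$.

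We say that $E$ *accepts* $g$ if $E\cup\{Y_u=X_{g(u)}\mid g(u)\text{ is defined}\}$ is solvable. By the proof of Lemma 2.2, this holds iff the sequence gives a refutation of $Q_n\gamma_g$. So every acyclic wiring is accepted by some $E$, and no $E$ accepts any other wiring.

Let $H=1+\frac12+\cdots+\frac1n$. Choose a random acyclic wiring with the domain $\{n+1,\ldots,2n\}$ as follows. Independently for each $u$, let $g(u)=u-d$ with probability $1/(dH)$, for $1\le d\le n$. We define

$$k=\lceil4cs/n\rceil,\qquad\eta=2K^k/H,$$

with $K$ from Lemma 5.4. We claim that $H\le32(cK)^k$. This is clear if $\eta\ge1$, so let $\eta<1$.

Fix a solvable $E$. We reveal values of $g$ in $\lceil n/2\rceil$ rounds, one per round. We maintain the quotient of the term graph by the least consistent equivalence for $E$ and the equations $Y_u=X_{g(u)}$ revealed so far. If these become unsolvable, then $g$ is not accepted and we stop.

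Before each round, the set $U$ of unrevealed indices has at least $n/2$ elements. Let $y_u$ and $x_v$ be the current nodes of $Y_u$ and $X_v$. If $u\in U$ and $v\ge u$, then $(y_u,x_v)$ is not unifiable. Otherwise $E$ would accept the revealed part of $g$ extended by $u\mapsto v$, which is not acyclic.

So Lemma 5.4 applies. It yields a $u\in U$ such that $(y_u,x_{g(u)})$ is $k$-cheap with probability at most $\eta$, given the values revealed so far. We reveal $g(u)$ for the least such $u$, and call the round *cheap* if this pair is $k$-cheap.

Suppose that $E$ accepts $g$. Then every round that is not cheap removes more than $k$ nodes. So there are at most $cs/k\le n/4$ such rounds, and at least $n/4$ rounds are cheap. Any given set of $\lceil n/4\rceil$ rounds consists of cheap rounds with probability at most $\eta^{n/4}$. Hence $E$ accepts $g$ with probability at most $2^n\eta^{n/4}$.

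As $g$ is always accepted by some $E$, we get $1\le c^s\,2^n\,\eta^{n/4}$. Raising this to the power $4/n$ gives $1\le16\,c^k\eta$, which is the claim. Since $H\ge\ln n$, it follows that $k=\Omega(\log\log n)$ and $s=\Omega(n\log\log n)$. In particular, $s$ equals the cost for all large $n$. ∎

## 6. A Complete Dependency Pair Criterion

We now turn to Goal (C). We recall the notions of [Arts and Giesl 2000] in the form used in [SGST 2009].

For each defined symbol $f$ there is a fresh constructor $F$, its *tuple symbol*. The term $t^\sharp$ results from $t$ by replacing its root by the tuple symbol. The set $DP(\mathcal R)$ contains $\ell^\sharp\to t^\sharp$ for each rule $\ell\to r$ and each subterm $t$ of $r$ with defined root.

A *$(DP(\mathcal R),\mathcal R,\pi')$-chain* is a sequence of pairs $s_i\to t_i$ from $DP(\mathcal R)$ with constructor substitutions $\sigma_i$ such that $t_i\sigma_i\to^*_{\mathcal R}s_{i+1}\sigma_{i+1}$. Here all $s_i\sigma_i$, all $t_i\sigma_i$, and all terms in these reductions must be $\pi'$-ground.

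We call a filter $\pi'$ *admissible* for $\mathcal P$ if $\mathcal V(\pi'(r))\subseteq\mathcal V(\pi'(\ell))$ for all $\ell\to r$ in $\mathcal R_{\mathcal P}\cup DP(\mathcal R_{\mathcal P})$. Corollary 4.5 of [SGST 2009] states that $\mathcal P$ terminates for $\pi$ if there is no infinite $(DP(\mathcal R_{\mathcal P}),\mathcal R_{\mathcal P},\pi')$-chain for some admissible $\pi'$ with

$$\pi'(f)\subseteq\pi(f),\qquad\pi'(p_{in})\subseteq\pi(p),\qquad\pi'(P_{in})\subseteq\pi(p)\qquad(f\in\Sigma,\ p\in\Delta).$$

If all these inclusions are equalities, we say that $\pi'$ *extends* $\pi$. We first show that the criterion is then exact.

**Lemma 6.1 (Filters That Extend $\pi$).** *Let $\pi'$ be admissible for $\mathcal P$ and extend $\pi$. Then $\mathcal P$ terminates for $\pi$ iff there is no infinite $(DP(\mathcal R_{\mathcal P}),\mathcal R_{\mathcal P},\pi')$-chain.*

*Proof.* The "if" direction is the cited corollary. Now consider an infinite chain. As tuple symbols are constructors, $t_i$ and $s_{i+1}$ have the same root. A pair with the left root $U_{c,j}$ has the right root $U_{c,j+1}$ or a right root of the form $P_{in}$. So after dropping a prefix of the chain, we have $s_1=P_{in}(\vec s)$.

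Replace the tuple symbols at the roots by the original symbols. Then each $s_i\sigma_i$ rewrites in one step to a term containing $t_i\sigma_i$, and $t_i\sigma_i$ rewrites to $s_{i+1}\sigma_{i+1}$. Hence $p_{in}(\vec s)\sigma_1$ is non-terminating. By Lemma 3.1, $p(\vec s)\sigma_1$ has arbitrarily long runs. The same holds for its image under $\delta$, which is $\pi$-ground because $s_1\sigma_1$ is $\pi'$-ground. By Lemma 2.2, the skeleton of this image does not terminate. ∎

An admissible extension need not exist. Section 7.2 of [SGST 2009] gives a terminating program for which every admissible filter leaves an infinite chain. We remove this obstacle by recording the clauses used so far, since this record is finite and ground even if the current query is not. The construction is a variant of the usual meta-interpreter on lists of goals.

**Definition 6.2 (Trace Program).** Regard the predicates of $\mathcal P$ as function symbols. Add fresh list constructors, a unary symbol $\mathsf{start}$, and a unary symbol $\mathsf{use}_c$ for each clause $c$. The program $\mathcal P^*$ has the fact $\mathsf{goal}(\mathsf{start}(A),[A])$. For each clause $c=H\;\text{:–}\;B_1,\ldots,B_k$ of $\mathcal P$, it also has the clauses

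$$
\begin{aligned}
\mathsf{goal}(\mathsf{use}_c(T),[B_1,\ldots,B_k\mid G])&\;\text{:–}\;\mathsf{goal}(T,[H\mid G]).\\
\mathsf{loop}(T)&\;\text{:–}\;\mathsf{goal}(\mathsf{use}_c(T),G),\ \mathsf{loop}(\mathsf{use}_c(T)).
\end{aligned}
$$

Here $T$ and $G$ are fresh variables. The filter $\pi^*$ agrees with $\pi$ on $\Sigma\cup\Delta$, keeps all arguments of the other function symbols, and has $\pi^*(\mathsf{goal})=\pi^*(\mathsf{loop})=\{1\}$.

**Lemma 6.3 (Trace Program).** *$\mathcal P$ terminates for $\pi$ iff $\mathcal P^*$ terminates for $\pi^*$. Moreover, $\pi^*$ has an admissible extension for $\mathcal P^*$.*

*Proof.* A $\mathsf{goal}$-atom can only have a successful run if its first argument has the form $\mathsf{use}_{c_n}(\ldots\mathsf{use}_{c_1}(\mathsf{start}(A))\ldots)$. For $n\ge1$, induction on $n$ shows that it has one iff $A$ has a run of $\mathcal P$ with $c_1,\ldots,c_n$, over the enlarged signature, whose last query is listed in the second argument.

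Let $Q$ be $\pi$-ground and non-terminating. Then instances of $Q$ have arbitrarily long runs, and hence so have instances of the $\pi^*$-ground atom $\mathsf{loop}(\mathsf{start}(Q))$. By Lemma 2.2, this atom does not terminate.

Conversely, consider an infinite derivation of $\mathcal P^*$ from a $\pi^*$-ground atom. All selected atoms are $\pi^*$-ground. The selected $\mathsf{goal}$-atoms terminate, as their filtered first argument shrinks. So the derivation starts with some $\mathsf{loop}(t)$, and infinitely many of the calls from $\mathsf{loop}$ to $\mathsf{goal}$ succeed.

Hence for each $n\ge1$, some instance of $t$ consists of $\mathsf{use}$-symbols above a term $\mathsf{start}(A_n)$, where $A_n$ has a run of $\mathcal P$ of length at least $n$. The finite ground term $\pi^*(A_n)$ is determined by $\pi^*(t)$. So after applying $\delta$ to their arguments, all $A_n$ are $\pi$-ground and have the same skeleton. By Lemma 2.2, this skeleton does not terminate.

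For the extension, delete all arguments of the $out$-symbols. For the $u$-symbols and their tuple symbols, keep the first argument and the argument that stores $T$. Then $T$ is the only variable on filtered right-hand sides. Wherever it occurs there, it also occurs on the filtered left-hand side. ∎

**Theorem 6.4 (Complete Dependency Pair Criterion).** *Given a definite program $\mathcal P$, a filter $\pi$, and one of the two semantics, one can compute in polynomial time a program $\mathcal P'$ and an admissible filter $\pi'$ for it with the following property. $\mathcal P$ terminates for $\pi$ in the chosen semantics iff there is no infinite $(DP(\mathcal R_{\mathcal P'}),\mathcal R_{\mathcal P'},\pi')$-chain.*

*Proof.* Take $\mathcal P'=\mathcal P^*$ without occur check and $\mathcal P'=(\widehat{\mathcal P})^*$ with occur check. Let $\pi'$ be the extension of $\pi^*$ or of $(\hat\pi)^*$, respectively, from Lemma 6.3. The claim follows from Theorem 4.7(a) and Lemmas 6.1 and 6.3. ∎

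## 7. Limitations

1. The results concern definite programs with the left-to-right selection rule. As in [SGST 2009], the target is infinitary constructor rewriting. A further step to ordinary rewriting by deleting the filtered arguments can still lose termination.
2. The constructions have not been implemented. Completeness does not imply that existing tools find the termination proofs. In particular, the trace program removes the search for a filter, but the absence of infinite chains may then be hard to prove.
3. Theorem 5.5 concerns uniform simulations and measures their cost on queries of growing size. It does not cover transformations that inspect which variables coincide, that preserve termination but not success, or that only treat the linear queries of one fixed program.

## 8. Conclusion

We showed that the soundness theorem of [SGST 2009] is an equivalence, and that the transformation preserves maximal derivation lengths up to a factor of 2. After a pre-processing of linear size, the transformation is also exact for logic programming with occur check. Its doubly logarithmic overhead is optimal among uniform simulations. For both semantics, termination for a filter is equivalent to the absence of infinite chains in one dependency pair problem that can be computed in polynomial time. Hence an infinite reduction of a start term, or an infinite chain of this problem, proves that the logic program does not terminate for the given class of queries.

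## References

Aguzzi, G. and Modigliani, U. 1993. Proving termination of logic programs by transforming them into equivalent term rewriting systems. In *FSTTCS '93*. LNCS 761, 114–124.

Apt, K. R. 1997. *From Logic Programming to Prolog*. Prentice Hall.

Apt, K. R. and Pedreschi, D. 1993. Reasoning about termination of pure Prolog programs. *Information and Computation 106*, 1, 109–157.

Apt, K. R. and Pellegrini, A. 1994. On the occur-check-free Prolog programs. *ACM Transactions on Programming Languages and Systems 16*, 3, 687–726.

Arts, T. and Giesl, J. 2000. Termination of term rewriting using dependency pairs. *Theoretical Computer Science 236*, 133–178.

Cai, L., Chan, S. M., and Chan, S. O. 2006. Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC '06*. LNCS 4169, 239–250.

Codish, M. and Taboch, C. 1999. A semantic basis for termination analysis of logic programs. *Journal of Logic Programming 41*, 1, 103–123.

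Drabent, W. 2021. A note on occur-check. arXiv:2109.08278.

Giesl, J., Ströder, T., Schneider-Kamp, P., Emmes, F., and Fuhs, C. 2012. Symbolic evaluation graphs and term rewriting: A general methodology for analyzing logic programs. In *PPDP '12*. ACM, 1–12.

Huet, G. 1976. *Résolution d'équations dans les langages d'ordre 1, 2, …, ω*. PhD thesis.

Marchiori, M. 1994. Logic programs as term rewriting systems. In *ALP '94*. LNCS 850, 223–241.

Nisan, N. 1993. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, Vol. 1, 301–315.

Ohlebusch, E. 2001. Termination of logic programs: Transformational methods revisited. *Applicable Algebra in Engineering, Communication and Computing 12*, 1–2, 73–116.

Ranjan, D., Pontelli, E., Gupta, G., and Longpré, L. 2000. The temporal precedence problem. *Algorithmica 28*, 288–306.

Schneider-Kamp, P., Giesl, J., and Nguyen, M. T. 2010. The dependency triple framework for termination of logic programs. In *LOPSTR '09*. LNCS 6037, 37–51.

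[SGST 2009] Schneider-Kamp, P., Giesl, J., Serebrenik, A., and Thiemann, R. 2009. Automated termination proofs for logic programs by term rewriting. *ACM Transactions on Computational Logic 11*, 1. arXiv:0803.0014.

Srinivasan, S. and Yehudayoff, A. 2023. The discrepancy of greater-than. arXiv:2309.08703.
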